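# Relaxation and viability kernels of delay differential inclusions under a discounted inward pointing condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an autonomous Lipschitz delay differential inclusion $\dot x\in F(x_t)$ with bounded velocities, under a Lipschitz constraint $g(x_t)\le0$ on the whole history. The usual inward pointing conditions make every admissible history viable, so they exclude the problems in which a viability kernel has to be computed. We introduce a condition that lets trajectories violate the constraint before returning to it. It requires one Laplace transform, built from a bound on the return and from the nonconvexity of the data, to be negative at some positive point. Under this condition we prove linear estimates on the distance to feasible trajectories, on finite and infinite horizons, where the initial history may be perturbed. It follows that the viability kernel of $F$ is dense in that of $\operatorname{co}F$. The threshold is exact on finite horizons when $\operatorname{co}F$ has a convex graph, for subadditive bounds on the return with positive overshoot and a natural class of curvature moduli.

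**Index Terms**

Delay differential inclusions, relaxation, functional state constraints, viability kernels, inward pointing conditions.

## I. INTRODUCTION

In population dynamics, epidemiology and engineering, a control often reaches the regulated quantity only after a delay. That quantity may itself be computed from the recent past, as a moving average is (see, e.g., [5], [20]). Such problems take the form

$$\dot x(t)\in F(x_t),\qquad g(x_t)\le 0, \tag{1}$$

where $x_t(\theta)=x(t+\theta)$ for $-\tau\le\theta\le0$. A pointwise constraint is the case in which $g(\psi)$ depends only on $\psi(0)$.

For convex-valued $F$, Haddad's tangency condition [16], [17] decides whether a feasible trajectory starts from every admissible history. When it fails, one looks for the *viability kernel*, the set of histories from which such a trajectory does start [1]. The algorithms designed for this in the delay-free case [13], [23] work with convex velocity sets. To use them for a nonconvex model, one must know that replacing $F$ by $\operatorname{co}F$ leaves the kernel essentially unchanged.

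Relaxation under state constraints is usually derived from inward pointing conditions, which go back to Soner [24] and yield neighboring feasible trajectory (NFT) estimates [4], [6], [12]. There are versions in infinite dimension [11], on infinite horizons [3] and with Lie brackets [7]; see also [2]. Frankowska and Haidar [10] obtained such estimates for delay inclusions with pointwise constraints, as a step towards computing their viability kernels.

An obstacle remains. Their inward pointing condition implies the tangency condition, so it applies only when there is no kernel to compute. Very simple problems are excluded. For instance, let $\dot x\in\{-1,1\}$ and require the mean of $x_t$ to lie in $[-1,1]$. The history $\theta\mapsto1+\tau/2+\theta$ is admissible, and every trajectory starting from it violates the constraint at once.

Here we remove the need for tangency. We ask that, from every nearly admissible history, some relaxed trajectory $y$ satisfy

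$$g(y_\theta)\le \max\{g(y_0),0\}+\beta(\theta),\qquad\theta\ge0 .$$

The function $\beta$ may be positive at first, so $y$ need not be feasible. A second, explicit function $\chi\ge0$ measures the nonconvexity of $g$ and of the graph of $\operatorname{co}F$. Our *discounted inward pointing condition* is

$$\int_0^\infty e^{-k\theta}\big(\beta(\theta)+\chi(\theta)\big)\,d\theta<0\quad\text{for some }k>0. \tag{DIP}$$

For Lipschitz data with bounded velocities, (DIP) gives linear NFT estimates on every horizon (Theorem 1). It also gives density of the kernel of $F$ in that of $\operatorname{co}F$, and convergence rates for approximate kernels (Corollaries 1 and 3). Theorem 3 shows that the threshold is exact in the class where the nonconvexity lies in $g$. For example, take $\beta(\theta)=b-\rho\theta$ with $b,\rho>0$, velocities in a set of diameter $D$, and a constraint with curvature modulus $cr^2$. Then finite-horizon relaxation of kernels holds throughout this class if and only if

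$$8\,b\,c\,D^2\le\rho^2 .$$

To our knowledge, this is the first relaxation theorem for nonlinear delay inclusions whose hypotheses allow a nontrivial viability kernel. It does not contain the results of [10], which permit time-dependent dynamics, re-entrant corners and a fixed initial point on the boundary.

The proof mixes the reference trajectory with returns launched at all times $s$, with weights proportional to $e^{ks}$. Older returns then compensate for the overshoot of recent ones, and recent returns for the nonlinear errors of older ones. Several ingredients have precedents. Mixing with a strictly feasible point is the classical source of convex error bounds [22]. Convexification of multi-step returns is used for linear systems in [9], and backup maneuvers in [14]. Perturbing the initial state for infinite-horizon relaxation appears in [19], and convergence rates for the delay-free viability algorithm are derived from shadowing in [21]. The sharpness argument parallels the real-root criterion of oscillation theory [15] and uses a positivity lemma of the type studied in [8].

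Section II fixes notations and assumptions, Section III states the results, and Section IV contains the proofs.

## II. PRELIMINARIES

### A. Notations and definitions

We fix $\tau>0$ and any norm $|\cdot|$ on $\mathbb R^n$, with closed unit ball $B$. The space $\mathcal C=C([-\tau,0],\mathbb R^n)$ carries the uniform norm $\|\cdot\|$. We write $r^+=\max\{r,0\}$ and $\widehat u(k)=\int_0^\infty e^{-k\theta}u(\theta)\,d\theta$. If $T=\infty$, then $[0,T]$ means $[0,\infty)$.

The state space is a set $X\subset\mathcal C$ specified in (H1) below, and $\mathcal K=\{\psi\in X:g(\psi)\le0\}$.

*Definition 1:* A *path* on $[0,T]$ is a continuous function $z$ on $[-\tau,T]$ with $z_t\in X$ for all $t\in[0,T]$. It is called

- an *$F$-trajectory* if $\dot z(t)\in F(z_t)$ a.e.;
- a *relaxed trajectory* if $\dot z(t)\in\operatorname{co}F(z_t)$ a.e.;
- *feasible* if $g(z_t)\le0$ on $[0,T]$;
- a *$d$-path* if $g(z_t)\le d$ on $[0,T]$ and $\operatorname{dist}(\dot z(t),\operatorname{co}F(z_t))\le d$ a.e.

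The initial histories of feasible $F$-trajectories on $[0,T]$ form the set $\mathrm{Viab}^T_F$. The set $\mathrm{Viab}^T_{\operatorname{co}F}$ is defined likewise. We omit $T$ when $T=\infty$.

### B. Assumptions

**(H1)** $F:\mathcal C\rightsquigarrow\mathbb R^n$ is $L$-Lipschitz with nonempty compact values. The set $V\subset\mathbb R^n$ is compact and convex, contains $0$ and has diameter $D$. The set $X$ is closed and convex, and consists of Lipschitz functions with derivative in $V$. No solution of $\dot x\in\operatorname{co}F(x_t)$ starting in $X$ leaves $X$.

**(H2)** $\kappa\ge0$ is a continuous function with the following property. For every path $z$ on a bounded interval, there is a relaxed trajectory $x$ with $x_0=z_0$ and

$$\|x_t-z_t\|\le\int_0^t\kappa(t-s)\operatorname{dist}(\dot z(s),\operatorname{co}F(z_s))\,ds .$$

**(H3)** $g:X\to\mathbb R$ is $L_g$-Lipschitz, with $L_g>0$. The functions $m_F,m_g$ are continuous, nondecreasing, zero at $0$ and of polynomial growth. Every finite convex combination $\bar\psi=\sum_{j\ge0}\lambda_j\psi_j$ of elements of $X$ satisfies

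$$g(\bar\psi)\le\sum_j\lambda_j\big[g(\psi_j)+m_g(\|\psi_j-\psi_0\|)\big],$$

$$\sum_j\lambda_j\operatorname{co}F(\psi_j)\subset\operatorname{co}F(\bar\psi)+\sum_j\lambda_j\,m_F(\|\psi_j-\psi_0\|)\,B .$$

If all values of $F$ lie in $V$, one can take for $X$ all Lipschitz functions with derivative in $V$.

Apart from the Lipschitz continuity of $g$, (H2) and (H3) only name moduli. In Filippov's iteration (see [10, Theorem 1]), the successive increments are bounded by the convolutions of the defect with $(L\theta)^j/j!$. Hence $\kappa(\theta)=e^{L\theta}$ is always admissible, and so is $m_F(r)=2Lr$. One can take $m_F=0$ if $\operatorname{co}F$ has a convex graph, and $m_g=0$ if $g$ is convex. If $g$ is a supremum of $C^1$ functionals whose derivatives share a modulus of continuity $\varpi$, Taylor's formula at $\psi_0$ gives $m_g(r)=2\int_0^r\varpi$.

*Definition 2:* A continuous function $\beta$ of polynomial growth is a *recovery profile* if there is $\eta_0>0$ with the following property. From every $\psi\in X$ with $g(\psi)\le\eta_0$ starts a relaxed trajectory $y$, called a *recovery*, such that

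$$g(y_\theta)\le g(\psi)^++\beta(\theta)\qquad\forall\,\theta\ge0 .$$

Given a recovery profile, set

$$\zeta(\theta)=\int_0^\theta\kappa(s)\,m_F(D(\theta-s))\,ds,\qquad\chi(\theta)=m_g(D\theta)+L_g\zeta(\theta),\qquad\omega=\beta+\chi .$$

Condition (DIP) means that $\widehat\omega(k)<0$ for some recovery profile and some $k>0$. For $\beta(\theta)=b-\rho\theta$ with $b,\rho>0$, minimizing over $k$ shows that it holds in each of the following cases:

$$g\text{ is convex},\quad L_g=1,\quad bL+\sqrt{8bLD}<\rho;$$

$$m_F=0,\quad m_g(r)=cr^2,\quad 8bcD^2<\rho^2 .$$

By (H1), any two paths satisfy, for $s\le t$,

$$\|z_t-z_s\|\le D(t-s),\qquad\|z_t-z'_t\|\le\|z_s-z'_s\|+D(t-s). \tag{2}$$

Relaxed trajectories extend to $[0,\infty)$, and their locally uniform limits are relaxed trajectories. In particular, $\mathrm{Viab}^T_{\operatorname{co}F}$ is closed. We also use the unconstrained relaxation theorem [10, Theorem 2]:

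**(R)** On a bounded interval, every relaxed trajectory is a uniform limit of $F$-trajectories with the same initial history.

## III. MAIN RESULTS

### A. Neighboring feasible trajectories and viability kernels

**Theorem 1.** *Assume (H1)–(H3) and (DIP). There are $C,d_0>0$ with the following property. Let $T\in[0,\infty]$ and $0<d\le d_0$, and let $z$ be a relaxed trajectory with $g(z_t)\le d$ on $[0,T]$.*

*(i) There is an $F$-trajectory $x$ such that*

$$g(x_t)\le-d/2,\qquad\|x_t-z_t\|\le C\,d\,e^{kt}\qquad\forall\,t\in[0,T].$$

*(ii) There is an $F$-trajectory $x$ such that $g(x_t)\le-d/2$ for all $t\ge0$ and*

$$\|x_t-z_t\|\le C\,(d+e^{-kT})\,e^{kt}\qquad\forall\,t\in[0,T].$$

*If $\widehat\kappa(k)<\infty$, both statements hold for every $d$-path $z$.*

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$\mathrm{Viab}^T_{\operatorname{co}F}=\overline{\mathrm{Viab}^T_F} \tag{3}$$

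*for every $T\le\infty$, and $\mathrm{Viab}_F\ne\emptyset$ whenever $\mathcal K\neq\emptyset$. Every point of $\mathrm{Viab}^T_{\operatorname{co}F}$ is at distance at most $Ce^{-kT}$ from $\mathrm{Viab}_F$.*

Theorem 1 may change the initial history. The next result identifies histories that can be kept fixed.

**Theorem 2.** *Assume (H1)–(H3) and (DIP). Let $\varphi\in X$, and suppose that some relaxed trajectory $y^*$ starting from $\varphi$ satisfies*

$$\sup_{t\ge0}\Big[e^{-kt}\big(g(y^*_t)+\chi(t)\big)+\int_0^tke^{-k\theta}\omega(\theta)\,d\theta\Big]<0. \tag{4}$$

*Then, for $z_0=\varphi$, Theorem 1 holds with $x_0=\varphi$ and with constants depending on $\varphi$. In particular, on every horizon, each feasible relaxed trajectory from $\varphi$ is a locally uniform limit of feasible $F$-trajectories from $\varphi$.*

### B. The exact threshold

Fix the following data:

- a number $D>0$;
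- a $C^1$ function $m\geq 0$ with $m(0)=m'(0)=0$ and with $m'$ concave and unbounded;
- a Lipschitz subadditive function $\beta$ with $\beta(0)>0$.

Let $\mathcal S$ be the class of systems, with any dimension, norm and delay, that satisfy (H1)–(H3) with this $D$, with $m_F=0$ and $m_g=m$, and that have recovery profile $\beta$. For these systems, $\omega(\theta)=\beta(\theta)+m(D\theta)$.

**Theorem 3.** *Equality (3) holds for every system in $\mathcal S$ and every finite $T$ if and only if $\widehat\omega(k)\le0$ for some $k>0$. If $\widehat\omega>0$ on $(0,\infty)$, then $\mathcal S$ contains a planar system with constant $F$ for which (3) fails for all large $T$, including $T=\infty$.*

Together with Corollary 1, this leaves open in $\mathcal S$ only the case $T=\infty$ with $\min\widehat\omega=0$. The choice $\beta=b-\rho\theta$, $m=cr^2$ gives the criterion stated in the introduction.

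The nonconvexity of $g$ matters even when there is no overshoot.

*Example 1:* Let $n=\tau=1$, $F\equiv\{-1,1\}$ and

$$g(\psi)=\psi(0)+\max_{0\le\theta\le1}\min\{2|\psi(-\theta)|,\theta/2\}.$$

Along any path the maximum increases at rate at most $1/2$. The velocity $-1$ therefore gives $g(y_\theta)\le g(y_0)-\theta/2$ from every history. Yet the feasible relaxed trajectory $0$ cannot be approximated on $[0,3]$.

Indeed, a feasible $F$-trajectory has $x(s_0)\ne0$ for some $s_0\in[0,1]$. As long as $|x(s_j)|\le1/4$, put $s_{j+1}=s_j+4|x(s_j)|$. Feasibility gives $x(s_{j+1})\le-2|x(s_j)|$, so $|x|$ exceeds $1/4$ by time $s_0+2$.

### C. Sufficient conditions for (DIP)

In the first result, the case $b=0$ is a strict tangency condition for history constraints. The delay is arbitrary.

**Proposition 1.** *Assume (H1) and (H3), with $m_g$ convex and $m_g(r)=o(r)$ as $r\to0$. Let $\rho,\eta_0,\theta_0>0$ and $b\ge0$. Suppose that from every $\psi\in X$ with $|g(\psi)|\le\eta_0$ some relaxed trajectory satisfies*

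$$g(y_\theta)\le g(\psi)+b-\rho\theta,\qquad0\le\theta\le\theta_0 .$$

*There is $b_0>0$, depending only on $\rho,\eta_0,\theta_0,L,L_g,D,m_g$, such that for $b\le b_0$ condition (DIP) holds with $\widehat\kappa(k)<\infty$, and (4) holds for every $\varphi\in X$ with $g(\varphi)<-b$.*

Next, let $F_0:\mathbb R^n\rightsquigarrow\mathbb R^n$ be Lipschitz, with nonempty compact values in a ball $V$ centered at $0$. Let $X$ consist of all Lipschitz functions with derivative in $V$. Let $G=\max_{j\le J}G_j$, where the $G_j$ have bounded Lipschitz gradients and $\{G\le1\}$ is bounded.

**Corollary 2.** *Assume the classical inward pointing condition: whenever $G(x)=0$, some $v\in\operatorname{co}F_0(x)$ satisfies $\langle\nabla G_j(x),v\rangle<0$ for all $j$ with $G_j(x)=0$. For each $\Lambda\ge1$ there is $\tau_0>0$ such that, for $\tau\le\tau_0$, Proposition 1 applies with $b=O(\tau)$ to*

$$F(\psi)=F_0(P_0\psi),\qquad g(\psi)=\max_jG_j(P_j\psi).$$

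*Here $P_0,\dots,P_J:\mathcal C\to\mathbb R^n$ are any linear maps of norm at most $\Lambda$ that send each constant function to its value.*

This covers moving averages, extrapolations and coordinates observed with different delays. The next result allows any delay and constraints of any order, provided the nonlinearity is weak.

**Proposition 2.** *Let $F(\psi)=\mathcal A\psi+U+\varepsilon f(\psi)$, where $\mathcal A$ is bounded and linear, $\dot x=\mathcal Ax_t$ is exponentially stable, $U$ is compact, and $f$ is bounded and Lipschitz. Let $g$ be convex and Lipschitz on $\mathcal C$. Suppose that a constant history $\psi^*$ satisfies $0\in\mathcal A\psi^*+\operatorname{co}U$ and $g(\psi^*)<0$. Then every bounded equi-Lipschitz set of histories lies in a set $X$ for which (H1)–(H3) and (DIP) hold, with $\widehat\kappa(k)<\infty$, for all small $\varepsilon\ge0$.*

### D. The viability algorithm

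Suppose that $F$ takes its values in $V=[-M,M]^n$, that $X$ consists of all Lipschitz functions with derivative in $V$, that $\{g\le1\}$ is bounded, and that $\mathcal K\neq\emptyset$. Let $h=\tau/N$ with $N\in\mathbb N$, and let $\Gamma>0$.

A *grid history* is an element of $X$ that is affine between consecutive multiples of $h$ and has nodal values in $(Mh/N)\mathbb Z^n$. A *successor* of $\psi$ is a grid history obtained by prolonging $\psi$ for time $h$ with a constant velocity within $\Gamma h$ of $\operatorname{co}F(\psi)$.

Let $\mathcal G^0$ be the set of grid histories with $g\le\Gamma h$; it is finite for small $h$. As in [23], let $\mathcal G^{j+1}$ consist of the elements of $\mathcal G^j$ that have a successor in $\mathcal G^j$.

**Corollary 3.** *In this setting, assume (H1)–(H3) and (DIP) with $\widehat\kappa(k)<\infty$, and fix $\Gamma$ large enough. There is $C$ such that, for all small $h$ and all $j$, the Hausdorff distance between $\mathcal G^j$ and $\mathrm{Viab}_F$ is at most $C(h+e^{-kjh})$.*

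## IV. PROOFS

### A. Proof of Theorem 1

Put $\Delta(\theta)=D\theta+\zeta(\theta)$, which is nondecreasing. The first lemma does not use (DIP).

**Lemma 1.** *Let $T<\infty$ and $0\le d\le\eta_0$, and let $x$ be a relaxed trajectory with $g(x_t)\le d$ on $[0,T]$. Take finitely many times $s_j\in(-\infty,T]$ and weights $\lambda_j\ge0$ with $\sum_j\lambda_j\le1$. Then some relaxed trajectory $x'$ satisfies, on $[0,T]$,*

$$g(x'_t)\le\Big(1-\sum_{s_j\le t}\lambda_j\Big)g(x_t)+\sum_{s_j\le t}\lambda_j\big(d+\omega(t-s_j)\big), \tag{5}$$

$$\|x'_t-x_t\|\le\sum_{s_j\le t}\lambda_j\,\Delta(t-s_j). \tag{6}$$

*If all $s_j\ge0$, then $x'_0=x_0$.*

*Proof.* For $s_j\ge0$, let $y^j$ follow $x$ until time $s_j$ and then follow a recovery from $x_{s_j}$. For $s_j<0$, take a recovery $y$ from $x_0$ and put $y^j_t=y_{t-s_j}$. This is a relaxed trajectory because $F$ is autonomous, and (2) gives

$$\|y^j_t-x_t\|\le\|y_{t-s_j}-y_t\|+\|y_t-x_t\|\le D(t-s_j).$$

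In both cases, therefore, $\|y^j_t-x_t\|\le D(t-s_j)^+$, and $g(y^j_t)\le d+\beta(t-s_j)$ for $t\ge s_j$.

Since $X$ is convex, $z=x+\sum_j\lambda_j(y^j-x)$ is a path. By (H3) with $\psi_0=x_t$,

$$\operatorname{dist}(\dot z(t),\operatorname{co}F(z_t))\le\sum_j\lambda_j\,m_F\big(D(t-s_j)^+\big).$$

So (H2) provides a relaxed trajectory $x'$ with $x'_0=z_0$ and

$$\|x'_t-z_t\|\le\sum_{s_j\le t}\lambda_j\,\zeta(t-s_j).$$

This gives (6) and the last assertion. Inequality (5) follows from (H3) applied to $g(z_t)$ and from the Lipschitz continuity of $g$. $\square$

Now assume (DIP). Then $\widehat\Delta(k)<\infty$. Fix $\eta\in(0,\eta_0]$ with $k\,\widehat\omega(k)\le-4\eta$.

**Lemma 2.** *There is $C_0$ with the following property. Let $T<\infty$, $-\eta\le\ell\le0$ and $0<\delta\le\eta e^{-kT}$. Let $x$ be a relaxed trajectory with*

$$g(x_t)\le\ell+\delta e^{kt}\quad\text{on }[0,T]. \tag{7}$$

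*Then each of the following can be achieved by a relaxed trajectory $x'$ with $\|x'_t-x_t\|\le C_0\delta e^{kt}$ on $[0,T]$:*

*(a) $g(x'_t)\le\ell$ on $[0,T]$;*

*(b) $x'_0=x_0$ and $g(x'_t)\le\ell+C_0\delta$ on $[0,T]$, provided that $\ell+C_0\delta\le0$.*

*Proof.* (a) For every $t$,

$$\int_{-\infty}^t\big(\omega(t-s)+2\eta\big)ke^{ks}ds\le-2\eta e^{kt},\qquad\int_{-\infty}^t\Delta(t-s)\,ke^{ks}ds=k\widehat\Delta(k)\,e^{kt}.$$

Truncate these integrals far to the left and replace them by Riemann sums. The errors tend to zero uniformly for $t\in[0,T]$. We obtain finitely many $s_j\le T$ and $w_j>0$ such that, on $[0,T]$,

$$\sum_{s_j\le t}w_j\big(\omega(t-s_j)+2\eta\big)\le-\eta e^{kt},\qquad\sum_{s_j\le t}w_j\Delta(t-s_j)\le\eta C_0e^{kt}. \tag{8}$$

Here any $C_0\ge(k\widehat\Delta(k)+1)/\eta$ will do, independently of $T$.

Choose an integer $N$ so large that the weights $\lambda_j=\delta w_j/(\eta N)$ have sum at most $1$. The function $u(t)=\ell+\delta e^{kt}$ takes values in $[-\eta,\eta]$ on $[0,T]$. Apply Lemma 1 with $d=\eta$, and replace $g(x_t)$ in (5) by its upper bound $u(t)$. This gives

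$$g(x'_t)\le u(t)+\sum_{s_j\le t}\lambda_j\big(\omega(t-s_j)+2\eta\big)\le\ell+\Big(\delta-\frac\delta N\Big)e^{kt},$$

and $\|x'_t-x_t\|\le C_0\delta e^{kt}/N$. The new upper bound again lies in $[-\eta,\eta]$. Performing this step $N$ times with the same weights proves (a).

(b) Use only times $s_j\ge0$. We have

$$\int_0^t\big(\omega(t-s)+2\eta\big)ke^{ks}ds=e^{kt}\int_0^tke^{-k\theta}\big(\omega(\theta)+2\eta\big)d\theta ,$$

and the last integral is at most $-3\eta/2$ for all large $t$. After enlarging $C_0$, independently of $T$, we thus obtain (8) with $-\eta e^{kt}+\eta C_0$ in place of $-\eta e^{kt}$.

Each step now preserves the initial history and raises $\ell$ by $C_0\delta/N$. Since $\ell+C_0\delta\le0$, all intermediate upper bounds stay in $[-\eta,\eta]$, and the same iteration proves (b). $\square$

**Lemma 3.** *There is $C_1$ such that, for $\delta=\eta e^{-kT}$, Lemma 2 holds with $C_1$ in place of $C_0$, with $x'$ defined on $[0,\infty)$, and with the bounds on $g(x'_t)$ valid for all $t\ge0$.*

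*Proof.* Choose $h>0$ with $L_gDh\le\eta e^{-kh}$. Put $T_j=T+jh$, $\delta_j=\eta e^{-kT_j}$ and $C_1=C_0/(1-e^{-kh})$. Lemma 2 gives a trajectory $x^0$ on $[0,T_0]$.

Suppose that $g(x^j_t)\le\ell_j$ on $[0,T_j]$, and extend $x^j$ as a relaxed trajectory in any way. By (2) and the choice of $h$,

$$g(x^j_t)\le\ell_j+\delta_{j+1}e^{kt}\quad\text{on }[0,T_{j+1}].$$

Lemma 2 then gives $x^{j+1}$, within $C_0\delta_{j+1}e^{kt}$ of $x^j$. In case (a), all levels $\ell_j$ equal $\ell$. In case (b), they never exceed $\ell+C_0\sum_j\delta_j=\ell+C_1\delta\le0$, so every application is legitimate.

The sequence $x^j$ is Cauchy on bounded intervals, and its limit is the required $x'$. $\square$

**Lemma 4.** *Let $-\eta\le\ell<0$, and let $x$ be a relaxed trajectory with $g(x_t)\le\ell$ for all $t\ge0$. Then $x$ is a locally uniform limit of $F$-trajectories that start from $x_0$ and satisfy $g\le\ell/2$ for all $t\ge0$.*

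*Proof.* Fix $R\ge1$ and $\ell'\in(\ell,\ell/2)$, and put $\bar\ell=(\ell+\ell')/2$. Choose $T$ with $\bar\ell+C_1\eta e^{-kT}\le\ell'$. By (R), there is an $F$-trajectory $\tilde x$ from $x_0$, as close to $x$ as we wish on $[0,R+T]$, with $g(\tilde x_t)\le\bar\ell$ there.

Apply Lemma 3(b) to $\tilde x(R+\cdot)$. It gives a relaxed trajectory from $\tilde x_R$ with $g\le\ell'$ for all time. Keep $\tilde x$ on $[0,R]$ and repeat the construction from $\tilde x_R$, with levels increasing to $\ell/2$. The concatenated pieces form the required $F$-trajectory. $\square$

*Proof of Theorem 1.* If $z$ is a relaxed trajectory, put $\bar x=z$ and $C_2=2$. Otherwise put $C_2=2+L_g\widehat\kappa(k)$. On any bounded subinterval $[0,T']$ of $[0,T]$, (H2) then gives a relaxed trajectory $\bar x$ with $\bar x_0=z_0$ and $\|\bar x_t-z_t\|\le\widehat\kappa(k)\,de^{kt}$. In both cases,

$$g(\bar x_t)\le-d+C_2de^{kt}.$$

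Set $d_0=\eta/C_2$ and $\ell=-d$. Define $T_d\ge0$ by $\eta e^{-kT_d}=C_2d$, and take $T'=\min\{T,T_d\}$.

To prove (ii), apply Lemma 3(a) on $[0,T']$ and then Lemma 4. We get an $F$-trajectory $x$ with $g(x_t)\le-d/2$ for all $t\ge0$ and $\|x_t-z_t\|\le Ce^{k(t-T')}$ on $[0,T']$. By (2), this estimate persists on $[T',T]$ with $C+D/k$ in place of $C$. Since $e^{-kT'}=\max\{e^{-kT},C_2d/\eta\}$, statement (ii) follows. So does (i) when $T\ge T_d$.

If $T<T_d$, statement (i) follows from Lemma 2(a) with $\delta=C_2d$ and from (R). $\square$

### B. Proof of Corollary 1

Let $d\to0$ in Theorem 1 and take $t=0$. Part (i) gives (3), since the relaxed kernel is closed. Part (ii) gives the distance estimate. Part (ii) with $T=0$ and $z_0\in\mathcal K$ shows that $\mathrm{Viab}_F\ne\emptyset$. $\square$

### C. Proof of Theorem 2

Only Lemma 2(a) changes the initial history, so it suffices to prove it with $x'_0=x_0=\varphi$. Decrease $\eta$ so that the supremum in (4) is at most $-4\eta$.

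In Lemma 1 we may include $y^*$ as an extra branch with launching time $0$. It contributes $g(y^*_t)+\chi(t)$ to (5), in place of $d+\omega(t)$, and it contributes $\Delta(t)$ to (6). Give this branch weight $1$, and use the density $ke^{ks}$ only on $[0,T]$. By (4),

$$g(y^*_t)+\chi(t)+2\eta+\int_0^t\big(\omega(t-s)+2\eta\big)ke^{ks}ds\le-2\eta e^{kt}.$$

Since $\Delta$ is nondecreasing,

$$\Delta(t)+\int_0^t\Delta(t-s)\,ke^{ks}ds\le k\widehat\Delta(k)\,e^{kt}.$$

These are the two estimates from which Lemma 2(a) was derived, and now every branch starts from $\varphi$. $\square$

### D. Proof of Theorem 3

*Sufficiency.* By Corollary 1, we may assume that $\widehat\omega(k)=0$. The function $\widehat\omega$ is analytic and not identically zero. Hence there is a least $j\ge1$ with $\mu:=\int_0^\infty\theta^je^{-k\theta}\omega(\theta)d\theta\ne0$, and

$$\int_{-\infty}^ts^je^{ks}\omega(t-s)\,ds=(-1)^j\mu e^{kt}.$$

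For $R\ge T$, the weight $w(s)=e^{ks}(1\pm(s/R)^j)$ is nonnegative on $[-R,T]$. With the appropriate sign,

$$\int_{-R}^tw(s)\,\omega(t-s)\,ds=-|\mu|R^{-j}e^{kt}+O(e^{-kR/2})$$

uniformly on $[0,T]$, and this is negative for large $R$. Riemann sums give times $s_i$ and weights $w_i\ge0$ with $\sum_{s_i\le t}w_i\omega(t-s_i)<0$ on $[0,T]$.

Apply Lemma 1 to a feasible relaxed trajectory $x$, with $d=0$ and $\lambda_i=\varepsilon w_i$. The resulting trajectories satisfy $g<0$ on $[0,T]$ and tend to $x$ as $\varepsilon\to0$. Now (R) gives (3).

For necessity we use the following lemma (compare [8]).

**Lemma 5.** *Let $a$ be a step function on $[0,\tau]$ that is positive near both endpoints and satisfies $\int_0^\tau e^{-k\theta}a(\theta)d\theta>0$ for all $k\in\mathbb R$. Then some nonzero continuous $\xi\ge0$ with compact support satisfies*

$$\int_0^\tau a(\theta)\,\xi(s+\theta)\,d\theta\ge0\qquad\forall\,s\in\mathbb R. \tag{9}$$

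*Proof.* Let $\xi_N(t)=[(1-t^2/N^2)^+]^N$. On $(-N,N)$ its logarithmic derivative is $\phi(t/N)$, where $\phi(r)=-2r/(1-r^2)$. Suppose that, for every $N$, (9) fails for $\xi_N$ at some point $s_N$. Along a subsequence, $s_N/N\to r\in[-1,1]$.

If $|r|<1$, then $\xi_N(s_N+\theta)/\xi_N(s_N)\to e^{\phi(r)\theta}$ uniformly on $[0,\tau]$. This contradicts the hypothesis on $a$.

If $r=1$, choose $h,a_0>0$ with $a\ge a_0$ on $(0,2h)$. For large $N$, the function $\xi_N$ is nonincreasing on $[s_N,\infty)$, and $\xi_N(s_N+2h)\le o(1)\,\xi_N(s_N+h)$. The integral is therefore at least $(a_0h-o(1))\,\xi_N(s_N+h)\ge0$, a contradiction. The case $r=-1$ is symmetric, using the endpoint $\tau$. $\square$

*Necessity.* Assume that $\widehat\omega>0$ on $(0,\infty)$. After rescaling space, we may take $D=1$. We proceed in three steps.

*Step 1: a memory kernel.* The ratio $\widehat\omega(k)/(k^{-1}+k^{-2})$ is positive and continuous. It tends to $\beta(0)>0$ as $k\to\infty$. It tends to $\infty$ as $k\to0$, because $\omega(\theta)/\theta\to\infty$. Choose $\varepsilon>0$ smaller than its infimum, and a continuous, locally piecewise affine function $A^0$ with

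$$\omega(\theta)-\varepsilon\theta-\varepsilon\le A^0(\theta)\le\omega(\theta)-\varepsilon\theta .$$

Then $\widehat{A^0}>0$ on $(0,\infty)$, $A^0(0)>0$, and $A^0(\theta)\to\infty$.

Put $A(\theta)=\min\{A^0(\theta),R\theta,R\}$. For $R=1$, the transform $\widehat A(k)$ is positive outside a compact subinterval of $(0,\infty)$. As $R\to\infty$, it increases to $\widehat{A^0}(k)$, uniformly on that subinterval. We can thus fix $R$ such that $\widehat A>0$ on $(0,\infty)$.

Let $\tau$ be the least number beyond which $A=R$, and let $a=A'$ on $[0,\tau]$. This step function is positive near both endpoints. Its transform equals $k\widehat A(k)>0$ for $k>0$. For $k\le0$ it equals

$$R+|k|\int_0^\tau\big(R-A(\theta)\big)e^{|k|\theta}d\theta>0 .$$

Lemma 5 therefore provides a function $\xi$. After a translation, its support lies in some interval $[0,T]$.

*Step 2: the system.* Equip $\mathbb R^2$ with the maximum norm. Let $V=[0,1]\times[-\frac12,\frac12]$, let $F$ be the set of its four vertices, and let $X$ consist of all Lipschitz functions with derivative in $V$.

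Choose $R'\ge\tau$ with $m'(R')\ge\varepsilon+\operatorname{Lip}\beta$. Let $H$ be the $C^1$ function that vanishes on $(-\infty,0]$, equals $m$ on $[0,R']$ and is affine on $[R',\infty)$. For $\psi=(p,q)$, put

$$g_0(\psi)=\int_0^\tau a(\theta)\,\dot p(-\theta)\,d\theta+\varepsilon|p(0)|+|q(0)|-H(p(0)).$$

The integral is a linear combination of finitely many values of $p$, so $g_0$ is Lipschitz.

The function $H$ is convex, and $|H'(r)-H'(r')|\le m'(|r-r'|)$ by the concavity of $m'$. For a convex combination $\bar r=\sum_j\lambda_jr_j$, it follows that

$$\sum_j\lambda_jH(r_j)-H(\bar r)\le\sum_j\lambda_j\big[H(r_j)-H(r_0)-H'(r_0)(r_j-r_0)\big]\le\sum_j\lambda_j\,m(|r_j-r_0|).$$

Thus $g_0$ satisfies (H3) with $m_g=m$.

Let $S_\theta\psi$ be the history obtained by prolonging $\psi$ for time $\theta$ with velocity $(1,0)$. Then

$$g_0(S_\theta0)=A(\theta)+\varepsilon\theta-H(\theta)\le\beta(\theta).$$

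This holds for $\theta\le R'$ by the choice of $A$, and for $\theta\ge R'$ by the choice of $R'$. Define

$$g(\psi)=\max\Big\{g_0(\psi),\ \sup_{\theta\ge0}\big[g_0(S_\theta\psi)-\beta(\theta)\big]\Big\},$$

so that $g(0)=0$. The maps $S_\theta$ are affine and nonexpansive. Hence $g$ is finite and Lipschitz, and satisfies (H3) with $m_g=m$.

Subadditivity of $\beta$ gives $g(S_\theta\psi)\le g(\psi)+\beta(\theta)$ for all $\psi$ and $\theta$. So the system belongs to $\mathcal S$. Moreover, $0\in\mathrm{Viab}_{\operatorname{co}F}$.

*Step 3: the obstruction.* Choose $r_*>0$ such that $H(r)\le\varepsilon|r|/2$ for $|r|\le r_*$. Any feasible relaxed trajectory $(p,q)$ satisfies, whenever $|p(t)|\le r_*$,

$$\int_0^\tau a(\theta)\,\dot p(t-\theta)\,d\theta+\frac\varepsilon2|p(t)|+|q(t)|\le0. \tag{10}$$

If it starts from the zero history, then $p\equiv0$. Indeed, $\dot p\ge0$ and $a>0$ near $0$, so (10) would fail just after $p$ leaves $0$.

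Suppose that $0\in\overline{\mathrm{Viab}^T_F}$. By Ascoli's theorem and the preceding observation, some feasible $F$-trajectory has $|p|\le r_*$ on $[0,T]$. Multiply (10) by $\xi(t)$ and integrate:

$$\int_{-\tau}^T\dot p(s)\int_0^\tau a(\theta)\,\xi(s+\theta)\,d\theta\,ds+\int_0^T\xi(t)\,|q(t)|\,dt\le0 .$$

The first term is nonnegative by (9). Hence $q$ vanishes on an interval, which contradicts $|\dot q|=1/2$. Therefore (3) fails for this horizon and for every larger one. $\square$

### E. Proof of Proposition 1

Take $\kappa(\theta)=e^{L\theta}$ and $m_F(r)=2Lr$. Then $\chi$ is convex, grows at most exponentially, and is $o(\theta)$ at $0$.

Let $\theta_1=\min\{\theta_0,\eta_0/(2\rho+2L_gD)\}$. If $g(\psi)<-\eta_0$, every relaxed trajectory from $\psi$ satisfies $g(y_\theta)\le-\eta_0/2-\rho\theta$ on $[0,\theta_1]$. Together with the hypothesis and (2), this shows that

$$\beta(\theta)=b-\rho\theta+(\rho+L_gD)(\theta-\theta_1)^+$$

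is a recovery profile.

As $k\to\infty$, we have $k\widehat\omega(k)=b-\rho/k+o(1/k)$, with a remainder independent of $b$. Fix $k>L$ such that $k\widehat\omega(k)\le b-\rho/(2k)$, and put $b_0=\rho/(4k)$. Then (DIP) holds for $b\le b_0$.

If $g(\varphi)<-b$, the same estimates give $\gamma>0$ and a trajectory $y^*$ with $g(y^*_t)\le\beta(t)-b-\gamma$. After integration by parts, the bracket in (4) is at most

$$-\gamma e^{-kt}+(1-e^{-kt})\,b+\int_0^te^{-k\theta}\omega'(\theta)\,d\theta\le-\gamma e^{-kt}+(1-e^{-kt})\,k\widehat\omega(k).$$

The last inequality holds because $\omega'$ is nondecreasing. This proves (4). $\square$

### F. Proof of Corollary 2

By compactness, there are $\rho,\eta_0,\theta_0>0$ with the following property. From every $x$ with $|G(x)|\le2\eta_0$, some solution of $\dot{\bar y}\in\operatorname{co}F_0(\bar y)$ satisfies $G(\bar y(\theta))\le G(x)-\rho\theta$ on $[0,\theta_0]$.

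For $\psi\in X$ we have $|P_j\psi-\psi(0)|\le\Lambda D\tau$, and hence $g(\psi)=G(\psi(0))+O(\tau)$. If $|g(\psi)|\le\eta_0$ and $\tau$ is small, prolong $\psi$ by the solution $\bar y$ starting from $\psi(0)$. The resulting path has defect $O(\tau)$. Thus (H2) yields the hypothesis of Proposition 1 with $b=O(\tau)$. The data $L,L_g,D$ and $m_g(r)=cr^2$ can be chosen independently of $\tau$, so $b\le b_0$ for small $\tau$. $\square$

### G. Proof of Proposition 2

We may assume that $\varepsilon$, $\sup|f|$ and $\operatorname{Lip}f$ are at most $1$. Let $X$ be the closed convex hull of all histories reached from the given set by solutions of $\dot x\in\mathcal Ax_t+\operatorname{co}U+B$. By stability, $X$ is bounded and equi-Lipschitz. It is invariant because, for a fixed forcing term, solutions depend affinely and continuously on their initial history. So (H1) holds with $V$ a large ball.

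By variation of constants [18] and Gronwall's lemma, (H2) holds for all small $\varepsilon$ with one constant function $\kappa$. We can take $m_g=0$ and $m_F(r)=2\varepsilon r$, which gives $\chi(\theta)\le C\varepsilon\theta^2$.

The constant input $-\mathcal A\psi^*\in\operatorname{co}U$ gives the recovery profile $\beta(\theta)=g(\psi^*)+C(e^{-\alpha\theta}+\varepsilon)$, for some $\alpha>0$. Hence

$$k\widehat\omega(k)\le g(\psi^*)+C'(k+\varepsilon+\varepsilon k^{-2}).$$

Choose first $k$ small and then $\varepsilon$ small. $\square$

### H. Proof of Corollary 3

Let $x$ be a feasible $F$-trajectory on $[0,\infty)$. Round each coordinate of $x(ih)$, $i\ge-N$, down to the grid, and let $z$ be the piecewise affine interpolant. Its slopes remain in $V$, since $Mh$ is a multiple of the grid spacing.

Moreover, $\|z_t-x_t\|=O(h)$, and each slope differs by $O(h)$ from the mean velocity of $x$ on that step. That mean velocity is within $LDh$ of $\operatorname{co}F(x_{ih})$. For large $\Gamma$, the histories $z_{ih}$ therefore form an infinite chain of successors in $\mathcal G^0$. Thus $x_0$ is within $O(h)$ of every $\mathcal G^j$.

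Conversely, an element of $\mathcal G^j$ starts a chain of $j$ successors in $\mathcal G^0$. This chain is a $d$-path on $[0,jh]$ with $d=O(h)$, and Theorem 1(ii) at $t=0$ concludes the proof. $\square$
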